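# Square-root dependence on the handicap for conic linear complementarity problems, with and without the Cartesian $P_*(\kappa)$-property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Li, Yue and Cai solve the Cartesian $P_*(\kappa)$-linear complementarity problem over a symmetric cone of rank $r$ in $O((1+2\kappa)\sqrt r\log\frac r\varepsilon)$ iterations. Under their assumptions we lower this to $O(\sqrt{(1+2\kappa)r}\log\frac r\varepsilon)$, and we extend the square-root dependence in two directions.

First, the bound holds for any product of proper convex cones whose self-concordant barriers and conjugate barriers can be evaluated, with the barrier parameter in place of $r$. Any strictly feasible start is allowed, and its lack of centrality enters only the logarithm.

Second, on symmetric cones the Cartesian property can be replaced by a weaker inequality, which admits nonmonotone operators on a simple cone. From a start close to the central path, the bound is then $O(\sqrt{r\,r_{\max}(r_{\max}+\kappa)}\log\frac r\varepsilon)$, where $r_{\max}$ is the largest rank of a simple factor. For second-order cones the two bounds have the same order.

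Each iteration evaluates a blockwise barrier and solves one positive definite linear system. The value of $\kappa$ need not be known.

**MSC:** 90C33; 90C51

**Keywords:** interior-point methods; linear complementarity problem; handicap; Euclidean Jordan algebra; self-concordant barrier

## 1 Introduction

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_N$ be a product of Euclidean spaces, and let $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_N$ be a product of proper convex cones. Given a linear map $\mathcal A:\mathcal V\to\mathcal V$ and $q\in\mathcal V$, we seek

$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K^*,\qquad\langle x,s\rangle=0.\tag{1}$$

A pair with $s=\mathcal Ax+q$ is *strictly feasible* if $x$ and $s$ are interior to their cones. It is an *$\varepsilon$-solution* if also $\langle x,s\rangle\le\varepsilon$. When each $\mathcal K_j$ is the cone of squares of a simple Euclidean Jordan algebra of rank $r_j$, problem (1) is called an SCLCP, and we put $r=\sum_jr_j$ and $r_{\max}=\max_jr_j$.

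The map $\mathcal A$ has the *Cartesian $P_*(\kappa)$-property*, for $\kappa\ge0$, if

$$\langle a,\mathcal Aa\rangle+4\kappa\sum_j\max\{0,\langle a_j,[\mathcal Aa]_j\rangle\}\ge0\qquad\text{for all }a\in\mathcal V.\tag{2}$$

The least such $\kappa$ is the handicap.

Kojima *et al.* [2] introduced this class for the orthant and gave an interior-point method (IPM) whose iteration bound is linear in $\kappa$. Luo and Xiu [3] carried path following over to the Cartesian $P_*(\kappa)$-SCLCP. Lesaja *et al.* [4] treated eligible kernel functions, and Wang and Lesaja [5] treated full Nesterov-Todd (NT) steps. Wang, Li, Yue and Cai [1] used a finite barrier to obtain

$$O\Big((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon\Big)\qquad\text{and}\qquad O\Big((1+2\kappa)\sqrt r\log\frac r\varepsilon\Big)$$

iterations for large and small updates, respectively. To our knowledge, the second is still the best published bound for general symmetric cones.

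There has been recent progress for the orthant $\mathbf R^n_+$. E.-Nagy and Végh [7] replaced the handicap by its optimum over row scalings. Ma, Végh and Vladu [6] obtained the first square-root dependence, with $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$ iterations per constant-factor reduction of the gap. Theirs is the closest earlier result. It rests on entrywise cycle inequalities for matrices and does not cover other cones.

The step estimates of [1] use (2) only through the following consequence [1, Lemma 5.3], where $P$ is the quadratic representation:

$$\langle a,\mathcal Aa\rangle\ge-\kappa\,\big\|P(w)^{-1/2}a+P(w)^{1/2}\mathcal Aa\big\|^2\qquad\text{for all }a\in\mathcal V,\ w\in\operatorname{int}\mathcal K.\tag{3}$$

We call (3) the *scaled $P_*(\kappa)$-property*. On the orthant it is equivalent to (2), as one sees by minimizing over $w$. On a simple cone, (2) just says that $\mathcal A$ is monotone, whereas (3) admits nonmonotone maps (Example 2.1). So there are two questions: whether the square-root dependence survives for blocks of higher dimension, and whether it needs the Cartesian structure at all.

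In this paper we answer both.

- Under (2), Theorem 6.2 gives $O(\sqrt{(1+2\kappa)\nu})$ iterations, times a logarithm, from any strictly feasible start. The cones need not be symmetric, and $\nu$ is the barrier parameter. Corollary 6.3 deduces a bound below both bounds of [1] under the hypotheses of [1].
- Under (3) alone, Theorem 6.4 gives $O(\sqrt{r\,r_{\max}(r_{\max}+\kappa)})$ iterations, times a logarithm, on any symmetric cone and from a well-centered start.

Both methods apply steepest descent to a barrier for a neighborhood of the central path. A direction that changes centrality by a given amount may move the iterate $\sqrt\kappa$ times as far. We show that wherever the barrier is steep, this extra motion can be converted into first-order progress. Under (3), the conversion fails when two eigenvalues of the gradient have opposite values. We therefore construct a neighborhood, a zonotope in the eigenvalues, that is flat in the corresponding directions.

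Several ingredients are borrowed. The block proximity measure is a form of the functional measure of Nesterov and Todd [8]. Adding up a steep function of block proximities follows the robust IPM of Lee, Song and Zhang [9]. Averaged Hessians serve as scalings in Myklebust and Tunçel [10]. Confining a matrix between two spectral barriers is an idea of Batson, Spielman and Srivastava [11]. Our initialization is a variant of the skew-symmetric bordering in [2].

Section 2 collects known facts, and Section 3 constructs the two barriers. Section 4 states the algorithm, Section 5 analyzes its iterations, and Section 6 derives the bounds. Section 7 contains closing remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm and a subscript $j$ denotes a block. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Arithmetic is exact.

## 2 Preliminaries

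Self-concordant functions are taken to be nondegenerate and to tend to infinity at the boundary of their open domains. The following facts are in [12, 13].

For such a function $f$, let $\|a\|_x^2=\langle a,f''(x)a\rangle$ and $\rho=\|a\|_x$. If $\rho<1$, then $x+a$ lies in the domain and

$$(1-\rho)\|\cdot\|_x\le\|\cdot\|_{x+a}\le(1-\rho)^{-1}\|\cdot\|_x.\tag{4}$$

Moreover,

$$\rho-\log(1+\rho)\le f(x+a)-f(x)-\langle f'(x),a\rangle\le\rho^2.\tag{5}$$

The left inequality holds whenever $x+a$ is in the domain, and the right one holds for $\rho\le\frac12$. The Legendre transform and injective linear substitutions preserve self-concordance.

Let $F$ be a logarithmically homogeneous self-concordant barrier with parameter $\nu\ge1$ for a proper cone. Then $F^*(s)=\sup_x\{-\langle x,s\rangle-F(x)\}$ is such a barrier for the dual cone. One has $F''(x)x=-F'(x)$ and $\|x\|_x^2=\nu$. The map $-F'$ is a bijection between the interiors of the two cones. If $s=-F'(y)$, then $y=-(F^*)'(s)$ and $(F^*)''(s)=F''(y)^{-1}$.

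In a Euclidean Jordan algebra we use the trace inner product, the identity $e$, and $L(a)b=a\circ b$. We need the following facts from [14].

- A Jordan frame $c_1,\dots,c_r$ gives an orthogonal decomposition into Peirce spaces $\mathcal V_{ik}$, $i\le k$. For $a=\sum_i\lambda_ic_i$, the operator $L(a)$ acts on $\mathcal V_{ik}$ as $(\lambda_i+\lambda_k)/2$. For $a\in\mathcal V_{ik}$ with $i\ne k$, it maps each Peirce space into the sum of the others.
- One has $P(\exp a)=\exp(2L(a))$ and $P(P(a)b)=P(a)P(b)P(a)$.
- In a simple algebra of dimension $n$ and rank $r$, one has $\operatorname{Tr}L(a)=\frac nr\operatorname{tr}a$. By the classification, $n/r\le3r$ unless the algebra is a Lorentz algebra.

For interior $x,s$, the NT point $w$ is defined by $x=P(w)s$. For $\mu>0$ the scaled vector is

$$v=P(w)^{-1/2}x/\sqrt\mu=P(w)^{1/2}s/\sqrt\mu.\tag{6}$$

The eigenvalues of each block of $v$ are unchanged when $(x,s)$ is replaced by $(P(a)x,P(a)^{-1}s)$ with $a\in\operatorname{int}\mathcal K$ [15].

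**Example 2.1** Let $\mathcal K$ be a single semidefinite cone and $\mathcal AX=AXA^T$, where $A+A^T$ is positive definite. The numerical range of $A$ lies in a sector $|\arg z|\le\phi$ with $\pi/4\le\phi<\pi/2$. So does that of $\bar A=w^{1/2}Aw^{1/2}$. Hence $\|(I+z\bar A)^{-1}\|\le1/\sin2\phi$ for $z$ in this sector.

The numerical range is a complete $(1+\sqrt2)$-spectral set [16], so
$$\|(I+\bar A\otimes\bar A)^{-1}\|\le R:=(1+\sqrt2)/\sin2\phi.$$
For $Y=X+\bar AX\bar A^T$ we get $\langle X,\bar AX\bar A^T\rangle=\langle X,Y\rangle-\|X\|^2\ge-(R+R^2)\|Y\|^2$. Thus (3) holds with $\kappa=9/\sin^22\phi$.

For $A=\left(\begin{smallmatrix}1&2\\-2&1\end{smallmatrix}\right)$ and $X=\operatorname{diag}(1,-1)$, however, $\langle X,\mathcal AX\rangle=-6$. So (2) fails for every $\kappa$.

## 3 Properties of the barrier functions

We treat two settings in parallel. In each we define a barrier $\Phi\ge0$, a number $\delta\ge1$, and a linear form $\ell$ and Euclidean norm $\|\cdot\|_\Phi$ on displacements $h=(\Delta x,\Delta s)$. We also define scaled displacements $d_x,d_s$, and always put

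$$d^\pm=\tfrac12(d_x\pm d_s),\qquad\text{so that}\qquad\langle d_{x,j},d_{s,j}\rangle=\|d_j^+\|^2-\|d_j^-\|^2.$$

### 3.1 Setting A: arbitrary cones and the Cartesian property

Assume (2). Let $F_j$ be a logarithmically homogeneous self-concordant barrier for $\mathcal K_j$ with parameter $\nu_j$, and put $F=\sum_jF_j$ and $\nu=\sum_j\nu_j$. Each block has its own parameter $\mu_j>0$. Define

$$\Omega_j=F_j(x_j)+F_j^*(s_j/\mu_j)+\frac{\langle x_j,s_j\rangle}{\mu_j}\ge0,\qquad\Phi=-\sum_j\log(1-12\Omega_j),\qquad\gamma_j=\frac{12}{1-12\Omega_j},$$

on the set where all $\Omega_j<\frac1{12}$. Let $\ell$ be the derivative of $\Phi$ in $(x,s)$. Using the local norms of $F_j$ and $F_j^*$, put

$$|h_j|^2=\|\Delta x_j\|_{x_j}^2+\|\Delta s_j\|_{s_j}^2,\qquad\|h\|_\Phi^2=\sum_j\gamma_j^2|h_j|^2.$$

Finally, let $J=\{j:\mu_j\le2\mu_{\min}\}$ and $\delta=1+(\sum_{j\in J}\gamma_j^2\Omega_j)^{1/2}$.

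**Lemma 3.1** *There are positive definite operators $H_j$ and a vector $g\in\mathcal V$ such that, with $d_{x,j}=H_j^{1/2}\Delta x_j$ and $d_{s,j}=H_j^{-1/2}\Delta s_j/\mu_j$,*

$$\ell(h)=\langle g,d^+\rangle,\qquad|h_j|\asymp\|d_j^+\|+\|d_j^-\|,\qquad\|g_j\|\asymp\gamma_j\sqrt{\Omega_j},\qquad\gamma_j\lesssim1+\|g_j\|.$$

*Also $\langle x_j,s_j\rangle\le2\nu_j\mu_j$.*

*Proof* We drop the index $j$. Let $y=-(F^*)'(s/\mu)$ and $\rho=\|x-y\|_y$. Then $\Omega=F(x)-F(y)-\langle F'(y),x-y\rangle$. Since $\frac1{12}<\frac12-\log\frac32$, (5) gives $\rho<\frac12$ and $\Omega\asymp\rho^2$.

Put $H=\int_0^1F''(y+t(x-y))\,dt$ and $p=H^{1/2}(x-y)$. By (4), both $H$ and $F''(x)$ lie between $\frac14F''(y)$ and $4F''(y)$. Also $(F^*)''(s)=\mu^{-2}F''(y)^{-1}$. This proves the estimate for $|h|$ and shows that $\|p\|\asymp\sqrt\Omega$.

The gradients of $\Omega$ in $x$ and $s$ are $H(x-y)$ and $(x-y)/\mu$. So its derivative along $h$ is $2\langle p,d^+\rangle$, and we take $g=2\gamma p$. If $\Omega\le\frac1{24}$, then $\gamma\le24$. Otherwise $\gamma\asymp\|g\|$.

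Lastly, $\langle x,s\rangle/\mu=\nu-\langle F'(y),x-y\rangle\le\nu+\rho\sqrt\nu$. □

### 3.2 Setting B: symmetric cones and the scaled property

Now let $\mathcal K$ be symmetric and assume only (3). Put $\nu=r$ and $M=6r_{\max}$.

**Lemma 3.2** *There is a self-concordant function $\Psi\ge0$ with $\Psi(e)=0$ that depends only on the eigenvalues of the blocks. On its domain all eigenvalues lie in $(\frac12,\frac32)$. For $v$ in the domain put*

$$g=\Psi'(v),\qquad|a|_+^2=\langle a,\Psi''(v)a\rangle,\qquad|a|_-^2=\langle a,(MI+|L(g)|)a\rangle,$$

*where $|L(g)|$ is the operator absolute value. Then:*

(a) *Every Jordan frame of $g$ is a frame of $v$. For $a$ in the span of such a frame, $|a|_+\le\sqrt2(M+\|g\|)\|a\|$.*

(b) *For all $a,b$, one has $|a\circ b|_+\le\sqrt2\,|a|_-|b|_-$.*

(c) *For all $a,b$, one has $|a\circ b|_-\le13\,|a|_-|b|_+$.*

*Proof* The assertions pass to sums over the simple factors. So we consider one factor, of dimension $n$ and rank $r$, keeping the same $M$. We first exclude Lorentz algebras of dimension greater than four. Then $n/r\le M/2$.

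*Construction.* For self-adjoint operators $Z$ on $\mathcal V$, define $Q(Z)\in\mathcal V$ by $\langle Q(Z),a\rangle=\operatorname{Tr}(ZL(a))$. Write $a\odot b=\frac12(a\otimes b+b\otimes a)$. Then $Q(a\odot b)=a\circ b$. Hence $Q$ is onto and maps positive semidefinite operators into $\mathcal K$. Also $Q(I)=\frac nre$. For $-I\prec Z\prec I$, let $B(Z)=-\log\det(I-Z)-\log\det(I+Z)$, and define

$$\Psi(v)=\min\{B(Z):Q(Z)=M(v-e)\}.\tag{7}$$

Clearly $\Psi\ge0$ and $\Psi(e)=0$. Positivity of $Q$ and $n/r\le M/2$ give the eigenvalue bounds.

The function $\Psi$ is closed and convex, and its Legendre transform is $g\mapsto\langle g,e\rangle+\hat B(L(g)/M)$, where $\hat B$ is that of $B$. Hence $\Psi$ is self-concordant and analytic. It is invariant under automorphisms of the algebra, so it depends only on eigenvalues.

The minimizer $Z=Z(v)$ satisfies

$$(I-Z)^{-1}-(I+Z)^{-1}=L(g)/M.\tag{8}$$

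Differentiating (8) and the constraint along $a$ gives $B''(Z)\dot Z=L(\dot g)/M$ and $Q(\dot Z)=Ma$. These are the optimality conditions of a least-norm problem, and they imply $\|\dot Z\|_Z^2=\langle\dot g,a\rangle$. Therefore

$$|a|_+=\|\dot Z\|_Z=\min\{\|Y\|_Z:Q(Y)=Ma\},\tag{9}$$

where $\|Y\|_Z^2=\sum_\pm\|(I\pm Z)^{-1/2}Y(I\pm Z)^{-1/2}\|_F^2$.

By (8), $Z$ is a function of $L(g)$. Put $W=(I-Z)^{-1}+(I+Z)^{-1}$. Comparing eigenvalues gives

$$M\langle a,(I\pm Z)^{-1}a\rangle\le|a|_-^2\le M\langle a,Wa\rangle\le2|a|_-^2.\tag{10}$$

*Part* (a). Fix a frame $c_1,\dots,c_r$ of $g$. Since $Z$ is scalar on each Peirce space, $\operatorname{Tr}(ZL(b))=0$ for $b\in\mathcal V_{ik}$ with $i\ne k$. So $Q(Z)$, and hence $v$, lies in the span of the frame. In particular, $L(v)$ commutes with $L(g)$ and $W$. For $a=\sum_i\lambda_ic_i$, take $Y=M\sum_i\lambda_i\,c_i\odot c_i$ in (9). The $c_i$ are orthonormal eigenvectors of $Z$, so (10) gives the bound.

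*Part* (b). Take $Y=M\,a\odot b$ in (9) and use (10).

*Part* (c). By homogeneity, assume $|b|_+=\frac12$. Along $v(t)=v+tb$, $0\le t\le1$, (4) and (9) give $\|\dot Z\|_Z\le1/(2-t)$. Since
$$\Big|\frac d{dt}\langle a,Wa\rangle\Big|\le\|\dot Z\|_Z\langle a,Wa\rangle,$$
we obtain $\frac12W(0)\preceq W(1)\preceq2W(0)$.

The operator $L(v(t))$ commutes with $W(t)$ and has spectrum in $[\frac12,\frac32]$. In the norm defined by $W(0)$, it follows that $\|L(v)\|\le\frac32$ and $\|L(v+b)\|\le3$. Thus $\|L(b)\|\le9|b|_+$ in that norm. By (10), (c) holds with the constant $9\sqrt2<13$.

*Large Lorentz factors.* Here we let $\Psi$ be the same function of the two eigenvalues as in dimension four. This is the radial extension of an analytic radial function. So it is analytic, and its gradient at $v$ lies in the span of $e$ and $v$. Any three elements lie in a four-dimensional Lorentz subalgebra, on which $\Psi$ is given by (7). Self-concordance and (a)–(c) each involve $v$ and at most two further elements, so they are inherited. □

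In this setting all $\mu_j$ equal one number $\mu$. With $v$ and $w$ as in (6), we put

$$d_x=P(w)^{-1/2}\Delta x/\sqrt\mu,\qquad d_s=P(w)^{1/2}\Delta s/\sqrt\mu,$$

$$\Phi=\Psi(v),\qquad\ell(h)=\langle g,d^+\rangle,\qquad\|h\|_\Phi^2=|d^+|_+^2+|d^-|_-^2,\qquad\delta=M+\|g\|.$$

We record two consequences. The Cauchy-Schwarz inequality gives

$$|\langle g,a\circ b\rangle|=|\langle a,L(g)b\rangle|\le|a|_-|b|_-.\tag{11}$$

Next, for $k\in\mathcal V$, let $T(k)$ and $U(k)$ be the even functions $\tanh t/t$ and $(1-\operatorname{sech}t)/t^2$ evaluated at $L(k)$. By (b) and (c), $|L(k)^2a|_-\le19|k|_-^2|a|_-$. Summing the power series shows that, when $|k|_-$ is below an absolute constant,

$$T(k)=I+O(|k|_-^2),\qquad U(k)=O(1)\qquad\text{in the operator norm of }|\cdot|_-.\tag{12}$$

### 3.3 A second-order estimate

**Lemma 3.3** *There is an absolute constant $C_0\ge1$ with the following property in both settings. If $\Phi$ is finite and $h$ is any displacement with $\|h\|_\Phi\le1/C_0$, then the displaced pair is interior, and its barrier value satisfies*

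$$\Phi_{\rm new}\le\Phi+\ell(h)+C_0\|h\|_\Phi^2.$$

*Proof* *Setting A.* The new pair is interior by (4). By (5) and Lemma 3.1, $\Omega_j$ increases by at most $a_j=\langle g_j,d_j^+\rangle/\gamma_j+C|h_j|^2$, and $|a_j|\lesssim|h_j|$. For large $C_0$ we have $|\gamma_ja_j|\le\frac12$. So the $j$th term of $\Phi$ increases by at most
$$-\log(1-\gamma_ja_j)\le\gamma_ja_j+\gamma_j^2a_j^2.$$
Summing over $j$ proves the claim.

*Setting B.* Put $p=v+d^+$. In the operator norm of $|\cdot|_-$, we have $\|L(v)\|\le\frac32$ and $\|L(v)^{-1}\|\le2$ by (a). For large $C_0$, (c) gives $\|L(d^+)\|\le\frac14$. Hence $\|L(p)\|\le2$ and $\|L(p)^{-1}\|\le4$.

By (12), the continuous map $k\mapsto L(p)^{-1}T(k)^{-1}d^-$ sends the ball $|k|_-\le8|d^-|_-$ into itself. Brouwer's theorem gives a fixed point $k$. Since $L(p)k=L(k)p$, it satisfies $\tanh(L(k))p=d^-$.

Let $\bar v=\operatorname{sech}(L(k))p$. Then

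$$v+d_x=\exp(L(k))\bar v,\qquad v+d_s=\exp(-L(k))\bar v.\tag{13}$$

Moreover, $\bar v=v+d^+-k\circ a$, where $a=U(k)L(p)k$ and $|a|_-\lesssim|d^-|_-$. By (b), $|\bar v-v|_+\lesssim\|h\|_\Phi$. So $\bar v$ lies in the domain of $\Psi$, and (5) and (11) give

$$\Psi(\bar v)\le\Psi(v)+\langle g,d^+\rangle+C\|h\|_\Phi^2.$$

Finally, $\exp(L(k))=P(\exp(k/2))$. By (13), the new pair is therefore interior, and its scaled vector has the same block eigenvalues as $\bar v$. Thus $\Phi_{\rm new}=\Psi(\bar v)$. □

## 4 Interior-point algorithm for the conic LCP

We first show how to center an arbitrary strictly feasible point in Setting A. Then we define the search direction and state the algorithm.

### 4.1 A weighted central path through the starting point

Let $(x^0,s^0)$ be strictly feasible. Choose $\underline\mu>0$ with $s^0+\underline\mu F'(x^0)\in\mathcal K^*$, which is possible because $s^0$ is interior. Put

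$$\chi=\langle x^0,s^0\rangle/\underline\mu\ \ge\nu,\qquad z=s^0+\tfrac12\underline\mu F'(x^0)\in\mathcal K^*.\tag{14}$$

We add $N$ scalar blocks $\xi_j\ge0$, with barriers $-\log\xi_j$. The *bordered problem* has variables $(x,\xi)$ and slacks

$$\tilde s_j=[\mathcal Ax+q]_j-\xi_jz_j,\qquad\zeta_j=\langle z_j,x_j\rangle.$$

**Lemma 4.1** *The bordered problem satisfies (2) with the same $\kappa$, and its barrier parameter is at most $2\nu$. Each of its $\varepsilon$-solutions gives an $\varepsilon$-solution $(x,\mathcal Ax+q)$ of (1). The point $x=x^0$, $\xi=(1,\dots,1)$ is strictly feasible and has $\Phi=0$ for suitable parameters in $[\underline\mu/2,\langle x^0,s^0\rangle]$.*

*Proof* The bordering is skew-symmetric. So in (2), the inner products for the blocks $x_j$ and $\xi_j$ add up to the original inner product of block $j$. Splitting a number into two terms cannot decrease the sum of positive parts, and hence (2) is preserved. The parameter is $\nu+N\le2\nu$.

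At a strictly feasible point, $[\mathcal Ax+q]_j=\tilde s_j+\xi_jz_j$ is interior to $\mathcal K_j^*$. Also $\langle x,\tilde s\rangle+\sum_j\xi_j\zeta_j=\langle x,\mathcal Ax+q\rangle$.

At the stated point, $\tilde s=-\frac12\underline\mu F'(x^0)$ and $\frac12\underline\mu\nu_j\le\zeta_j\le\langle x_j^0,s_j^0\rangle$. Give the original blocks the parameter $\underline\mu/2$, and give the block $\xi_j$ the parameter $\zeta_j$. Then every $\Omega$ vanishes. □

### 4.2 The search direction

Let $\mathcal T=\{(a,\mathcal Aa):a\in\mathcal V\}$. We use

$$h^*=\arg\min_{h\in\mathcal T}\Big\{\ell(h)+\tfrac12\|h\|_\Phi^2\Big\},\qquad\omega=\|h^*\|_\Phi.\tag{15}$$

This is one positive definite linear system of order $\dim\mathcal V$. Its optimality conditions give

$$\ell(h^*)=-\omega^2,\qquad|\ell(h)|\le\omega\|h\|_\Phi\quad\text{for all }h\in\mathcal T.\tag{16}$$

### 4.3 The generic algorithm

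The threshold $\tau\in(0,1]$ is an absolute constant, chosen small enough for Section 5. The default step size is $\alpha=\tau/(2C_0)$.

> **Input:** $\varepsilon>0$, a strictly feasible $(x,s)$, and parameters $\mu_j$ with $\Phi\le1$.
>
> **While** $\langle x,s\rangle>\varepsilon$, solve (15) and do one of the following.
>
> 1. *Inner iteration, if $\omega>\tau$.* Set $(x,s):=(x,s)+\alpha h^*/\omega$.
> 2. *Outer iteration, if $\omega\le\tau$.* Put $\theta=\tau/(\delta\sqrt\nu)$.
>    - If $\mu_{\min}<\mu_{\max}$, set $\mu_j:=\max\{\mu_j,\min\{(1+\theta)\mu_{\min},\mu_{\max}\}\}$ for all $j$.
>    - Otherwise, set $\mu_j:=\mu_j/(1+\theta)$ for all $j$.

Thus the parameters are first raised to a common value and then lowered together. The algorithm never uses $\kappa$.

## 5 Analysis of the algorithm

We bound the change of $\Phi$ in each type of iteration. The main step, a lower bound on $\theta$, comes last.

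### 5.1 Growth of the barrier in an outer iteration

**Lemma 5.1** *For small enough $\tau$, an outer iteration increases $\Phi$ by at most $1$.*

*Proof* In Setting A, $\Omega_j$ depends only on $x_j$ and $s_j/\mu_j$. So the update has the same effect as a displacement $h_j=(0,\vartheta_js_j)$, with $|\vartheta_j|\le\theta$ on $J$ and $\vartheta_j=0$ elsewhere. Here $|h_j|\le\theta\sqrt{\nu_j}$, and $\gamma_j\lesssim\delta$ on $J$. Hence

$$\|h\|_\Phi\lesssim\theta\delta\sqrt\nu=\tau,\qquad|\ell(h)|\lesssim\theta\sum_{j\in J}\|g_j\|\sqrt{\nu_j}\lesssim\tau,$$

and Lemma 3.3 applies.

In Setting B, $v$ changes by $a=(\sqrt{1+\theta}-1)v$, and $\|a\|\le\theta\sqrt r$. By Lemma 3.2(a), $|a|_+\le\sqrt2\,\tau$. Also $\langle g,a\rangle\le\tau$. Now use (4) and (5). □

### 5.2 Decrease of the barrier in an inner iteration

**Lemma 5.2** *An inner iteration preserves strict feasibility and decreases $\Phi$ by at least $\tau^2/(4C_0)$.*

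*Proof* The step lies in $\mathcal T$ and has norm $\alpha\le1/C_0$. By Lemma 3.3 and (16), $\Phi$ changes by at most $-\alpha\tau+C_0\alpha^2$. □

### 5.3 Size of the update parameter

In each setting we test (16) on a direction in which $d^+$ is coupled to $d^-$ so as to increase $\ell$. These test directions are used only in the proofs.

**Theorem 5.3** *In Setting A, for small enough $\tau$, the condition $\omega\le\tau$ implies $\delta\lesssim\sqrt{1+\kappa}$.*

*Proof* Let $f\in\mathcal V$ vanish outside $J$. Suppose that $h\in\mathcal T$ satisfies

$$\|d_j^+\|\le\tfrac12\|d_j^-\|+\|f_j\|\qquad\text{for all }j.\tag{17}$$

Then
$$\langle\Delta x_j,\Delta s_j\rangle=\mu_j(\|d_j^+\|^2-\|d_j^-\|^2)\le\mu_j\big(2\|f_j\|^2-\tfrac12\|d_j^-\|^2\big).$$
So (2) gives $\sum_j\mu_j\|d_j^-\|^2\le4(1+4\kappa)\sum_j\mu_j\|f_j\|^2$. By the definition of $J$,

$$\|d^-\|^2\le8(1+4\kappa)\|f\|^2.\tag{18}$$

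Taking $f=0$ shows that $h\mapsto d^+$ is injective on $\mathcal T$, and hence bijective onto $\mathcal V$. Write $d^-=Gd^+$.

Now take $f_j=g_j$ for $j\in J$. Let $\hat g_j=g_j/\|g_j\|$, with $\hat g_j=0$ if $g_j=0$, and define a continuous map by
$$\Theta(y)_j=\tfrac12\|[Gy]_j\|\,\hat g_j+f_j.$$
Every solution of $d^+=t\,\Theta(d^+)$ with $t\in[0,1]$ satisfies (17). By (18), these solutions form a bounded set. Schaefer's fixed-point theorem therefore gives $h\in\mathcal T$ with $d^+=\Theta(d^+)$. For this $h$,

$$\ell(h)=\tfrac12\sum_j\|g_j\|\|d_j^-\|+\|f\|^2.$$

By Lemma 3.1, (17) and (18),

$$\|h\|_\Phi\lesssim\|d^-\|+\|f\|+\sum_j\|g_j\|\big(\|d_j^-\|+\|f_j\|\big)\lesssim\sqrt{1+\kappa}\,\|f\|+\ell(h).$$

By (16), $\ell(h)\le\tau\|h\|_\Phi$. For small $\tau$ it follows that $\|f\|^2\le\ell(h)\le\sqrt{1+\kappa}\,\|f\|$. Since $\delta\asymp1+\|f\|$, the proof is complete. □

**Theorem 5.4** *In Setting B, for small enough $\tau$, the condition $\omega\le\tau$ implies*

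$$\|g\|\le\max\big\{M,\,2\sqrt{M(1+4\kappa)}\big\}.$$

*In particular, $\delta\lesssim\sqrt{r_{\max}(r_{\max}+\kappa)}$.*

*Proof* Assume $\|g\|\ge M$. By (12), there is an absolute constant $\eta\in(0,\frac12]$ such that

$$|T(k)a-a|_-\le\tfrac12|a|_-\qquad\text{whenever }|k|_-\le\eta.\tag{19}$$

Fix such a $k$. The spectrum of $L(k)$ lies in $[-\frac12,\frac12]$, because $\|k\|\le|k|_-$.

The point $w'=P(w)^{1/2}\exp k$ has $P(w')=P(w)^{1/2}\exp(2L(k))P(w)^{1/2}$. Applying (3) at $w'$ and expanding the square, we obtain for $h\in\mathcal T$

$$\|d^-\|^2-\|d^+\|^2\le\kappa\|\exp(-L(k))d_x+\exp(L(k))d_s\|^2=4\kappa\|\cosh(L(k))f\|^2,$$

where $f=d^+-\tanh(L(k))d^-$. We have $\|d^+\|^2\le\frac12\|d^-\|^2+2\|f\|^2$ and $\cosh^2\frac12<2$. Therefore

$$\|d^-\|^2\le4(1+4\kappa)\|f\|^2.\tag{20}$$

Thus $h\mapsto f$ is a linear bijection from $\mathcal T$ to $\mathcal V$. Let $h(k)$ be the direction with $f=g$. It depends continuously on $k$.

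Put $\Lambda=2\sqrt{M(1+4\kappa)}\,\|g\|$, so that $M\|d^-\|^2\le\Lambda^2$ by (20). Let $\rho=\max\{|d^-|_-,\Lambda\}$ and $S=\operatorname{sign}L(g)$. The map $k\mapsto\eta Sd^-/\rho$, computed from $h(k)$, is continuous and sends the ball $|k|_-\le\eta$ into itself. Let $k$ be a Brouwer fixed point and $h=h(k)$. Then

$$d^+=g+k\circ T(k)d^-,\qquad k=\eta Sd^-/\rho.$$

The number $\langle d^-,|L(g)|d^-\rangle=|d^-|_-^2-M\|d^-\|^2$ is nonnegative. So for either value of the maximum defining $\rho$, it is at least $\rho^2-\Lambda^2\ge\rho(\rho-\Lambda)$. With (11) and (19), this yields

$$\ell(h)\ge\|g\|^2+\frac\eta\rho\langle d^-,|L(g)|d^-\rangle-\frac{\eta\rho}2\ge\|g\|^2+\frac{\eta\rho}2-\eta\Lambda.$$

On the other hand, Lemma 3.2(a), (b) and $\|g\|\ge M$ give

$$\|h\|_\Phi\le|g|_++|k\circ T(k)d^-|_++\rho\le3(\|g\|^2+\rho).$$

Take $\tau\le\eta/6$. Then $\ell(h)\le\tau\|h\|_\Phi$ implies $(1-\eta/2)\|g\|^2\le\eta\Lambda$. Hence $\|g\|^2\le\Lambda$, which is the claim. □

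## 6 Complexity of the algorithm

We count inner and outer iterations together. Let $\bar\delta$ be the bound on $\delta$ from Theorem 5.3 or 5.4.

**Lemma 6.1** *Let $\mu_{\min}$ and $\mu_{\max}$ refer to the initial parameters. The algorithm returns an $\varepsilon$-solution after*

$$O\Big(\bar\delta\sqrt\nu\,\Big[\log\frac{\mu_{\max}}{\mu_{\min}}+\log\Big(2+\frac{\nu\mu_{\max}}\varepsilon\Big)\Big]\Big)$$

*iterations.*

*Proof* By Lemmas 5.1 and 5.2, $\Phi$ stays finite. So Lemmas 3.1 and 3.2 give $\langle x,s\rangle\le3\nu\max_j\mu_j$ throughout. Every outer iteration has $\theta\ge\tau/(\bar\delta\sqrt\nu)$. The number $K$ of outer iterations needed to equalize the parameters and lower them to $\varepsilon/(3\nu)$ therefore obeys the stated bound. Since $\Phi\ge0$, Lemmas 5.1 and 5.2 allow at most $4C_0(1+K)/\tau^2$ inner iterations. □

### 6.1 Iteration bound under the Cartesian property

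**Theorem 6.2** *Let $\mathcal K$ be a product of proper convex cones with logarithmically homogeneous self-concordant barriers of total parameter $\nu$, and let $\mathcal A$ satisfy (2). Let $(x^0,s^0)$ be any strictly feasible pair, let $\chi$ be as in (14), and let $0<\varepsilon\le\langle x^0,s^0\rangle$. Applied to the bordered problem, the algorithm yields an $\varepsilon$-solution of (1) in*

$$O\Big(\sqrt{(1+2\kappa)\nu}\,\log\frac{2\chi\langle x^0,s^0\rangle}\varepsilon\Big)$$

*iterations. Each evaluates the block barriers and their conjugates, with two derivatives, and solves one positive definite system of order at most $2\dim\mathcal V$.*

*Proof* By Lemma 4.1, $\mu_{\max}/\mu_{\min}\le2\chi$ and $\mu_{\max}\le\langle x^0,s^0\rangle$. Apply Lemma 6.1 with Theorem 5.3, and use $\nu\le\chi$. □

**Corollary 6.3** *Consider a Cartesian $P_*(\kappa)$-SCLCP with a starting point admissible for either the large-update or the small-update method of [1]. Normalize it so that $\mu^0=\langle x^0,s^0\rangle/r=1$, and let $\varepsilon\le\frac12$. Then an $\varepsilon$-solution is found in*

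$$O\Big(\sqrt{(1+2\kappa)r}\,\log\frac r\varepsilon\Big)$$

*iterations.*

*Proof* Take $F=-\log\det$, so that $\nu=r$. By (6), we may take $\underline\mu=\lambda_{\min}(v^0)^2$. For both methods, [1, Lemma 3.2 and Section 6] give $\lambda_{\min}(v^0)\ge3/(2\sigma)$, where the kernel parameter satisfies $\sigma=O(\log2r)$. Thus $\chi=O(r\log^22r)$, and Theorem 6.2 applies. □

### 6.2 Iteration bound without the Cartesian property

**Theorem 6.4** *Let $\mathcal K$ be a symmetric cone and let $\mathcal A$ satisfy (3). Let $(x^0,s^0)$ be strictly feasible, and suppose that for some $\mu^0>0$ its scaled vector satisfies $\|v^0-e\|\le1/(20r_{\max})$. Then the algorithm yields an $\varepsilon$-solution in*

$$O\Big(\sqrt{r\,r_{\max}(r_{\max}+\kappa)}\,\log\Big(2+\frac{r\mu^0}\varepsilon\Big)\Big)$$

*iterations. Each computes the NT scaling, evaluates $\Psi$ with two derivatives, and solves one positive definite system of order $\dim\mathcal V$. For products of second-order cones of any dimensions, the factor before the logarithm is $O(\sqrt{(1+\kappa)r})$.*

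*Proof* At $e$ the gradient of $\Psi$ vanishes, so Lemma 3.2(a) applies to every frame. It gives $|v^0-e|_+\le\sqrt2M/(20r_{\max})<\frac12$ in the norm at $e$. By (4) and (5), $\Psi(v^0)\le\frac14$. Now apply Lemma 6.1 with Theorem 5.4. □

## 7 Conclusions and remarks

We have reduced the factor $1+2\kappa$ in the bounds of [1] to its square root. Under the Cartesian property, this needs neither symmetry of the cones nor a centered start. On symmetric cones, with a well-centered start and an extra dependence on $r_{\max}$, it does not need the Cartesian property.

Our method uses small adaptive updates of $\mu$, so the results say nothing new about the particular kernel algorithm of [1]. The barrier (7) is defined by a convex minimization within each block. This does not involve $\mathcal A$, and we count it as a function evaluation, like a spectral decomposition. We have not optimized the absolute constants.

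For large semidefinite blocks, the bound of Theorem 6.4 improves on the order $(1+\kappa)\sqrt r$ only when $\kappa$ is large compared with $r_{\max}$. We leave open whether $r_{\max}$ can be removed from that theorem, and whether it extends to arbitrary strictly feasible starts.
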